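# The Cost of Integrating ZX Diagrams: A Dichotomy for Smooth Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Yeung and Koch differentiate ZX diagrams with arbitrary differentiable phases at linear overhead, but they integrate only the phases $\pm k\theta$. We determine how far their integration rule can be extended among smooth periodic phases. Let the phases range over an additive group of $C^2$ functions that contains $\theta$ and whose members are periodic modulo $2\pi$. Count nodes, allowing arbitrary complex labels. Then the worst-case size of the integral of $n$ spiders over $[-\pi,\pi]$ is $\Theta(n^2/\log n)$ if all phases in the group are affine, and $\Theta(2^n)$ otherwise. In the second case, some integrals need $\Omega(2^n/n)$ nodes even to be approximated with constant fidelity, and some diagrams have no antiderivative of size below $2^{n-1}$. These worst cases are taken over integer coefficients of unbounded size. The exact lower bound also holds for almost all real coefficients, and for an explicit example.

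## 1 Introduction

Variational quantum algorithms are analysed by differentiating and averaging over circuit parameters. Wang, Yeung and Koch [1] showed that both operations can be carried out inside algebraic ZX-calculus, with a single diagram as the result. Their two rules differ greatly in scope. Differentiation applies to any differentiable labels and adds $O(n)$ nodes to a diagram with $n$ parametrised spiders. Integration over $[-\pi,\pi]$ also adds $O(n)$ nodes, but every parametrised phase must be $k\theta$ or $-k\theta$ for one integer $k$. They leave the indefinite integration of arbitrary diagrams as an open direction.

The calculus is universal, so every integral is represented by some diagram, and the question is how large that diagram must be. We show that arbitrary integer frequencies can be handled at a subquadratic cost, which is optimal. We then show that adjoining any one non-affine $C^2$ function $g$, so that phases have the form $ag(\theta)-b\theta$ with integers $a,b$, makes integration as expensive in the worst case as listing all entries of the result.

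### Related Work

Zhao and Gao [2] integrate diagrams with up to two pairs of phases $\pm\theta$ and obtain sums of diagrams. The Hamming weight gadget of [1] gives a single diagram for any number of pairs. By splitting spiders, it handles frequencies $k_1,\dots,k_n$ at cost $O(\sum_j|k_j|)$, which is exponential in their bit length. Jeandel, Perdrix and Veshchezerova [3] treat sums and derivatives in the original ZX-calculus. We know of no earlier lower bound for diagrammatic integration.

The closest lower bounds are those of Jia and Wolf [4]. They use transcendence degree to show that certain explicit states need exponentially large tensor networks. They also combine equidistribution with concentration to show that such states are hard to approximate by circuits. We borrow both ideas. Their amplitudes are designed to be independent, whereas ours are oscillatory integrals of a function that we do not choose. The main work here is to prove that these integrals decouple for every non-affine $C^2$ phase, analytic or not.

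The dichotomy resembles the Beurling–Helson theorem [5], which characterises affine maps of the circle by the boundedness of the Wiener norms of $e^{ikg}$. For non-affine $C^2$ maps the growth of those norms was found by Leibenson and Kahane [6]. Diophantine properties of the values of a nonlinear phase are also exploited in that area by Lebedev and Olevskiĭ [7].

For integer frequencies we combine three familiar tools: the bucket method [8], compression of a subset sum equation modulo a prime [9], and counting in the presence of arbitrary constants [10].

### Summary of results

1. Integrating $n$ spiders with $B$-bit integer frequencies costs $\Theta(n+n\min(B,n)/\log n)$ nodes in the worst case. The linear bound of [1] therefore extends to polynomially bounded frequencies and no further. (Theorem 9)
2. For every non-affine $C^2$ function $g$, there are $n$ spiders with phases $a_jg(\theta)-b_j\theta$, where $a_j,b_j\in\mathbb Z$, whose integral needs $2^n-1$ nodes. This gives the dichotomy, and the same argument bounds antiderivatives. (Theorems 17 and 18, Corollary 19)
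3. For every such $g$, some $n$-qubit integral has fidelity $O(sn/2^n)$ with every diagram of size $s\ge n$. (Theorem 20)
4. For the averaged density matrix of $n$ parallel rotations, the two cases of the dichotomy have sizes $\Theta(n^2/\log n)$ and $\Theta(3^n)$. (Theorem 24)

The proofs of items 2 to 4 give no bound on the integers $a_j,b_j$. Example 22 is an explicit instance of the exact bound with $n$-bit coefficients.

**Note:** The proofs of the supporting lemmas on diagram size and stationary phase are in the appendices.

## 2 Algebraic ZX-calculus

### 2.1 Generators

We use the generators of [1]. Besides wires, swaps, cups and caps, they are the *green box* of any arity with label $a\in\mathbb C$,
$$|0\cdots0\rangle\langle0\cdots0|+a\,|1\cdots1\rangle\langle1\cdots1|,$$
and the Hadamard node, the triangle and the inverse triangle,
$$H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad T=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad T^{-1}=\begin{pmatrix}1&-1\\0&1\end{pmatrix}.$$
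A green spider with phase $\alpha$ is a box with label $e^{i\alpha}$. Red, pink and W spiders abbreviate diagrams built from these generators.

### 2.2 Additional notation

**Definition 1.** The *size* of a diagram is its number of boxes, Hadamards and triangles of both kinds. A closed loop of wire is read as a legless box with label $1$. For a vector or matrix $\psi$, we write $\operatorname{size}(\psi)$ for the least size of a diagram with interpretation $\psi$.

Labels are free of charge however they are obtained, which only strengthens the lower bounds. Bending wires is also free, so we identify matrices with states when convenient. Logarithms have base $2$.

**Definition 2.** The *integration gadget* of continuous phases $g_1,\dots,g_n:[-\pi,\pi]\to\mathbb R$ is
$$\Gamma(g_1,\dots,g_n)=\frac1{2\pi}\int_{-\pi}^{\pi}\bigotimes_{j=1}^n\big(|0\rangle+e^{ig_j(\theta)}|1\rangle\big)\,d\theta .$$
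For a set $G$ of phases, $\operatorname{cost}_G(n)$ is the maximum size of this vector over $g_1,\dots,g_n\in G$.

Suppose that the only nodes of a diagram $D(\theta)$ that depend on $\theta$ are spiders with phases $g_1,\dots,g_n$. Unfusing them writes $D(\theta)$ as a constant diagram $M$, of the same size, applied to the integrand above. The average of $D$ is then $M\circ\Gamma$, so integration adds at most $\operatorname{cost}_G(n)$ nodes. Conversely, the integrand is itself a diagram of size $n$. A lower bound on $\operatorname{size}(\Gamma)$ thus applies to every integration method, including methods that inspect and rewrite the whole diagram.

### 2.3 Useful lemmas

**Lemma 3.** If $f:\{0,1\}^n\to\{0,1\}^m$ has a Boolean circuit with $t$ gates of fan-in at most two, then the map $|x\rangle\mapsto|f(x)\rangle$ has size $O(n+m+t)$.

**Lemma 4.** Every $\psi\in\mathbb C^{2^n}$ has a diagram of size $O(2^n)$ in which each entry $\psi_x$ labels one box and all other labels are $\pm1$.

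**Lemma 5.** For $n,s\ge1$, the $n$-qubit states of size at most $s$ are covered by the images of at most $4^s(2s+n)^{2s+n}$ polynomial maps $\mathbb C^s\to\mathbb C^{2^n}$ of degree at most $s$.

**Lemma 6.** Let $n,s\geq 1$.

(a) For any set of more than $s$ coordinates, some nonzero polynomial in those coordinates vanishes on all $n$-qubit states of size at most $s$. Moreover, if $r$ entries of a state are algebraically independent over $\mathbb Q$, then every diagram for it has at least $r$ transcendental labels.

(b) At most $2^{O((s+n)\log(s+n))}$ vectors in $\{0,1\}^{2^n}$ have size at most $s$.

(c) There is an absolute constant $C_0$ such that, for $n\le s\le2^n$, the set of unit vectors proportional to $n$-qubit states of size at most $s$ contains a $2^{-n}$-net with at most $e^{C_0sn}$ elements.

## 3 Integrating linear phases

For integers $k_1,\dots,k_n$ we have
$$\Gamma(k_1\theta,\dots,k_n\theta)=\sum_{x\in\{0,1\}^n:\ k\cdot x=0}|x\rangle. \tag{1}$$
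By Lemma 3, it suffices to build a Boolean circuit that tests $k\cdot x=0$ and to plug $\langle1|$ into its output. Plain binary addition takes $O(nB)$ gates for $B$-bit frequencies. We save a logarithmic factor by using the fact behind the gadget of [1], that the Hamming weight of $t$ bits can be computed with $O(t)$ gates. Throughout this section $n\ge4$ and $B\geq1$.

**Lemma 7.** For integers $0\le k_j<2^B$, the binary expansion of $k\cdot x$ can be computed with $O(n+nB/\log n)$ gates.

*Proof.* Let $b=\lfloor\frac12\log n\rfloor$ and write $k_j=\sum_l k_{j,l}2^{bl}$ with $\lceil B/b\rceil$ digits $0\le k_{j,l}<2^b$. For each position $l$,
$$S_l:=\sum_jk_{j,l}x_j=\sum_{d<2^b}d\,w_{l,d},\qquad w_{l,d}=\sum_{j:\,k_{j,l}=d}x_j .$$
For fixed $l$, the numbers $w_{l,d}$ are Hamming weights of disjoint sets of inputs, so together they cost $O(n)$ gates. Combining them takes at most $\sqrt n$ multiplications and additions of $O(\log n)$-bit numbers, which cost $O(\sqrt n\log^2n)=O(n)$ gates.

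We form $\sum_lS_l2^{bl}$ from the lowest position upwards. At each position we add the carry to $S_l$, output the lowest $b$ bits and carry the rest. Since $S_l\le n(2^b-1)$, the carry never exceeds $n$. The total is $O(n\lceil B/b\rceil)$ gates. ∎

However large the frequencies are, $O(n)$ bits for each are enough. We state this for vector frequencies, which will cover several parameters.

**Lemma 8.** Let $k_1,\dots,k_n\in\mathbb Z^m$ and $S=\{x\in\{0,1\}^n:\sum_jx_jk_j=0\}$. There are a prime $p\le2^{O(n)}$ and $\kappa\in\{0,\dots,p-1\}^n$ such that, for $x\in\{0,1\}^n$, we have $x\in S$ if and only if $p$ divides $\kappa\cdot x$.

*Proof.* Let $y_1,\dots,y_r\in S$ be a basis of the rational span of $S$. For each Boolean $x\notin S$ the vectors $y_1,\dots,y_r,x$ are independent, so they have a nonzero minor of order $r+1$. Its absolute value is at most $n^n$. Let $\Delta$ be the product of one such minor for each $x$. Then $\Delta$ has at most $2^n\log n$ prime factors above $2^n$. By Chebyshev's estimate for the number of primes, some prime $2^n<p\le2^{O(n)}$ does not divide $\Delta$.

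The span $Y$ of $S$ over $\mathbb F_p$ has dimension at most $r$. If $x\notin S$, then $y_1,\dots,y_r,x$ remain independent modulo $p$, so $x\notin Y$. A uniformly random linear form vanishing on $Y$ vanishes at this $x$ with probability $1/p$. As $p>2^n$, some such form $\kappa$ vanishes at no Boolean $x\notin S$. ∎

**Theorem 9.** The maximum size of $\Gamma(k_1\theta,\dots,k_n\theta)$ over integers $|k_j|<2^B$ is
$$\Theta\Big(n+\frac{n\min(B,n)}{\log n}\Big).$$

*Proof.* For the upper bound with $B\le n$, apply Lemma 7 separately to the positive and the negative frequencies and compare the two sums. For $B>n$, apply Lemma 8 and compute $\kappa\cdot x<np$ by Lemma 7. Reduce it modulo $p$ by subtracting $2^ip$ whenever possible, for $i=\lceil\log n\rceil,\dots,0$, and test for zero. The reduction takes $O(n\log n)$ further gates.

For the lower bound, let $s$ be the maximum size and $m=\min(B,\lfloor n/2\rfloor)$. Take $k_j=-2^{j-1}$ for $j\le m$, and let the other $k_j$ range over $\{0,\dots,2^m-1\}$. The vector (1) determines each $k_j$ with $j>m$: if $x_j$ is the only nonzero bit after position $m$, then $k\cdot x=0$ exactly when the first $m$ bits spell $k_j$. This gives at least $2^{mn/2}$ distinct Boolean vectors. Since $s=O(n^2)$, Lemma 6(b) yields $s+n=\Omega(mn/\log n)$.

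It remains to show $s\ge n/2$. For $k=(1,\dots,1,-1)$, no two bits agree on the whole support of (1). So no two outputs of a diagram for it are wired to each other or to the same box. Every output therefore meets a node, and every node meets at most two outputs. ∎

**Corollary 10.** Suppose the parametrised nodes of a diagram are $n$ spiders whose phases are integer linear forms in $\theta_1,\dots,\theta_m$. Its average over $[-\pi,\pi]^m$ is a diagram with $O(n^2/\log n)$ additional nodes, independently of $m$ and of the coefficients.

*Proof.* The gadget is $\sum_{x\in S}|x\rangle$ with $S$ as in Lemma 8, and the construction for $B>n$ applies. ∎

## 4 Integrating nonlinear phases

Fix a non-affine $C^2$ function $g:[-\pi,\pi]\to\mathbb R$, which need not be periodic. For $p=(a,b)\in\mathbb R^2$ put
$$\varphi_p(\theta)=ag(\theta)-b\theta,\qquad F(p)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i\varphi_p(\theta)}\,d\theta .$$
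For a tuple $P=(p_1,\dots,p_n)$ and $z\in\mathbb Z^n$ write $P_z=\sum_jz_jp_j$. Then
$$\Gamma_P:=\Gamma(\varphi_{p_1},\dots,\varphi_{p_n})=\sum_{x\in\{0,1\}^n}F(P_x)\,|x\rangle .$$
This family has only $2n$ parameters. We will show that, at large parameters, its entries with $x\neq0$ can nevertheless be steered independently of each other.

### 4.1 Critical points

**Lemma 11.** There are an open interval $J$, an integer $r\ge1$, $C^1$ functions $\theta_1<\dots<\theta_r$ from $J$ to $(-\pi,\pi)$, and a vector $v\in\mathbb R^r$ with no zero entry, with the following properties.

(i) For $u\in J$, the solutions of $g'(\theta)=u$ in $[-\pi,\pi]$ are exactly the points $\theta_c(u)$, and $g''\ne0$ at each of them.

(ii) Put $L_c(u)=g(\theta_c(u))-u\theta_c(u)$. If $m\in\mathbb R^r$ and $\sum_cm_cL_c$ is affine on some nonempty open subinterval of $J$, then $m\cdot v=0$.

*Proof.* The range of $g'$ is an interval of positive length. Its critical values form a null set, by Sard's theorem for $C^1$ functions of one variable. Choose a value $u_0$ in the range that is not critical and differs from $g'(\pm\pi)$. Its preimage is nonempty, compact and discrete, hence finite. The inverse function theorem gives a $C^1$ branch near each preimage point. Away from these points, $g'$ stays away from $u_0$ by compactness. So (i) holds on a small interval around $u_0$.

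For a nonempty open subinterval $I$, let $W(I)$ be the vector space of all $m$ for which $\sum_c m_cL_c$ is affine on $I$. Let $J$ be a subinterval for which this space has the largest dimension. Every $I\subseteq J$ has $W(I)\supseteq W(J)$, and hence $W(I)=W(J)$.

Differentiation gives $L_c'=-\theta_c$ and $L_c''=-1/g''(\theta_c)\ne0$. Fix any $u\in J$ and set $v_c=L_c''(u)$. Every $m\in W(J)$ satisfies $m\cdot v=0$, which proves (ii). ∎

Let $K$ be the open cone $\{(a,b):a>0,\ b/a\in J\}$. For $p=(a,b)\in K$ and $u=b/a$, define
$$h_c(p)=aL_c(u),\qquad A_c(p)=\frac{e^{\pm i\pi/4}}{\sqrt{2\pi a\,|g''(\theta_c(u))|}},$$
where the sign is that of $g''(\theta_c(u))$. The vector $h(p)=(h_c(p))_c$ lists the values of $\varphi_p$ at its critical points. It is homogeneous of degree one in $p$. We use the method of stationary phase in the following form.

**Lemma 12.** Fix $p\in K$. As $\lambda\to\infty$ and $\delta\to0$ in $\mathbb R^2$,
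$$\sqrt\lambda\,F(\lambda p+\delta)-\sum_{c=1}^rA_c(p)\,e^{i\lambda h_c(p)}\longrightarrow0 .$$

### 4.2 Decoupling the entries

**Definition 13.** A finite set $Z\subset\mathbb Z^n\setminus\{0\}$ is *reduced* if the first nonzero entry of each element is $1$. We write $U_Z$ for the open set of tuples $P$ with $P_z\in K$ for all $z\in Z$.

Any two elements of a reduced set are linearly independent. The set $U_Z$ is nonempty, since it contains $(\varepsilon p,\varepsilon^2p,\dots,\varepsilon^np)$ for $p\in K$ and small $\varepsilon>0$.

The critical values within a single entry may satisfy linear relations, for example when $g$ has a symmetry. The next lemma shows that, for a suitable $P$, no relation obstructs moving one entry in the direction $v$.

**Lemma 14.** Let $Z$ be reduced. Every nonempty open $U\subseteq U_Z$ contains a tuple $P$ with the following property. Whenever $m_z\in\mathbb Z^r$ and $\ell_j\in\mathbb Z^2$ satisfy
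$$\sum_{z\in Z}m_z\cdot h(P_z)+2\pi\sum_{j=1}^n\ell_j\cdot p_j=0, \tag{2}$$
we have $m_z\cdot v=0$ for every $z\in Z$.

*Proof.* Fix integer vectors $(m,\ell)$ with $m_y\cdot v\ne0$ for some $y\in Z$. The set of $P\in U$ satisfying (2) is closed in $U$, and there are countably many such $(m,\ell)$. By Baire's theorem it suffices to show that this set has empty interior.

Suppose instead that (2) holds on a nonempty open set. Put $f_z=m_z\cdot h$. For each $z\ne y$ choose $w^z\in\mathbb R^n$ with $z\cdot w^z=0$ and $y\cdot w^z=1$. For any $e\in\mathbb R^2$, adding $(w^z_1e,\dots,w^z_ne)$ to $P$ leaves $P_z$ fixed and adds $e$ to $P_y$.

Differentiate (2), in the sense of distributions, once in such a direction for each $z\ne y$. This removes every term $f_z(P_z)$ with $z\neq y$. Differentiate twice more, in directions $(w_1e,\dots,w_ne)$ with $y\cdot w=1$, to remove the linear term. The vectors $e$ can be chosen separately in each step, and $P\mapsto P_y$ is a linear surjection. Hence all derivatives of $f_y$ of order $|Z|+1$ vanish on some open disc in $K$.

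So $f_y$ is a polynomial on this disc. Homogeneity gives $a\,\partial_af_y+b\,\partial_bf_y=f_y$, which forces the polynomial to be a linear form. Then $\sum_cm_{y,c}L_c(u)=f_y(a,au)/a$ is affine on an interval. Lemma 11(ii) gives $m_y\cdot v=0$, a contradiction. ∎

**Proposition 15.** Let $Z$ be reduced, let $P$ be as in Lemma 14, and put
$$\Psi_z(t)=\sum_{c=1}^rA_c(P_z)\,e^{iv_ct}.$$
For every choice of real numbers $(t_z)_{z\in Z}$ there are $\lambda_\nu\to\infty$ and integer tuples $Q^\nu\in(\mathbb Z^2)^n$ such that
$$\sqrt{\lambda_\nu}\,F(Q^\nu_z)\longrightarrow\Psi_z(t_z)\qquad\text{for all }z\in Z .$$

*Proof.* We use Kronecker's theorem in its continuous form. Suppose $\xi,\eta\in\mathbb R^d$, and every integer vector orthogonal to $\xi$ is orthogonal to $\eta$. Then $\lambda_\nu\xi\to\eta$ modulo $2\pi\mathbb Z^d$ for some real sequence $\lambda_\nu\to\infty$.

By Lemma 14, the hypothesis holds for
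$$\xi=\big((h(P_z))_{z},\,2\pi P\big),\qquad\eta=\big((t_zv)_z,\,0\big).$$
Hence $e^{i\lambda_\nu h_c(P_z)}\to e^{iv_ct_z}$, and there are integer tuples $Q^\nu$ with $Q^\nu-\lambda_\nu P\to0$. Apply Lemma 12 with $p=P_z$ and $\delta=Q^\nu_z-\lambda_\nu P_z$. ∎

We must also rule out cancellation inside $\Psi_z$. Each $A_c$ has argument $\pm\pi/4$, so $\operatorname{Re}(A_c\overline{A_{c'}})\ge0$ for all $c,c'$. All the frequencies $v_c$ are nonzero. Therefore
$$\lim_{R\to\infty}\frac1R\int_0^R\Psi_z=0,\qquad\lim_{R\to\infty}\frac1R\int_0^R|\Psi_z|^2=\sum_{v_c=v_{c'}}A_c\overline{A_{c'}}\ \ge\ \sum_c|A_c|^2>0, \tag{3}$$
with $A_c$ evaluated at $P_z$. In particular $\Psi_z$ is continuous and nonconstant, so its image is infinite.

**Corollary 16.** If $Z$ is reduced, no nonzero complex polynomial vanishes at $(F(Q_z))_{z\in Z}$ for all $Q\in(\mathbb Z^2)^n$.

*Proof.* Suppose $f$ does, and let $f_d$ be its nonzero homogeneous part of lowest degree $d$. Multiply $f((F(Q^\nu_z))_z)=0$ by $\lambda_\nu^{d/2}$ and let $\nu\to\infty$. We get $f_d((\Psi_z(t_z))_z)=0$ for all $(t_z)_z$. A polynomial that vanishes on a product of infinite sets is zero, a contradiction. ∎

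### 4.3 Lower bounds

**Theorem 17.** Let $g$ be non-affine and $C^2$, and let $n\ge2$.

(a) There is an integer tuple $Q$ with $\operatorname{size}(\Gamma_Q)\ge2^n-1$.

(b) For almost every real tuple $P$, the least number of transcendental labels in a diagram for $\Gamma_P$ is exactly $2^n-1$.

*Proof.* The set $Z=\{0,1\}^n\setminus\{0\}$ is reduced. By Lemma 6(a), some nonzero polynomial in these $2^n-1$ coordinates vanishes on all states of size at most $2^n-2$. By Corollary 16 it does not vanish on some $\Gamma_Q$. This proves (a).

The function $F$ is real analytic in $(a,b)$. For each nonzero rational polynomial $f$, the function $P\mapsto f((F(P_z))_z)$ is therefore analytic. It is not identically zero by Corollary 16, so its zeros form a null set. Outside a countable union of these sets, the $2^n-1$ entries are algebraically independent, and Lemma 6(a) gives the lower bound in (b). Lemma 4 attains it, because the remaining entry is $F(0)=1$. ∎

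Part (b) includes arbitrarily small coefficients. It also shows that no number of additional Clifford+T nodes helps.

**Theorem 18 (Dichotomy).** Let $G$ be an additive group of real $C^2$ functions on $[-\pi,\pi]$ that contains the function $\theta$. Suppose $g(\pi)-g(-\pi)\in2\pi\mathbb Z$ for all $g\in G$. Then
$$\operatorname{cost}_G(n)=\begin{cases}\Theta(n^2/\log n)&\text{if every member of $G$ is affine,}\\ \Theta(2^n)&\text{otherwise.}\end{cases}$$
The implied constants do not depend on $G$.

*Proof.* An affine member of $G$ has integer slope, and constant terms cost at most $n$ extra nodes. Since $G$ contains every $k\theta$, the first case is Theorem 9. If $g\in G$ is not affine, then $G$ contains $\varphi_q$ for all $q\in\mathbb Z^2$. Theorem 17(a) and Lemma 4 give the second case. ∎

The same obstruction applies to the indefinite integration proposed in [1].

**Corollary 19.** Let $g$ be non-affine and $C^2$, and let $n\geq2$. There are $q_1,\dots,q_n\in\mathbb Z^2$ such that every antiderivative $E(\theta)$ of the size-$n$ diagram $\bigotimes_j(|0\rangle+e^{i\varphi_{q_j}(\theta)}|1\rangle)$ has size at least $2^{n-1}$ at one of the points $\theta=\pm\pi$.

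*Proof.* We have $\Gamma_Q=(E(\pi)-E(-\pi))/2\pi$. If the claim failed, Lemma 5 would place every $\Gamma_Q$ in the image of one of finitely many polynomial maps in $2(2^{n-1}-1)<2^n-1$ variables. As in Lemma 6(a), a nonzero polynomial in the entries with $x\neq0$ would vanish on all of them. This contradicts Corollary 16. ∎

We now turn to approximation. The entry $F(0)=1$ dominates the gadgets of Proposition 15, so we remove it by plugging $\langle1|$ into one extra spider.

**Theorem 20.** For every non-affine $C^2$ function $g$ there is a constant $C$ with the following property. For every $n\ge2$ there are $q_0,\dots,q_n\in\mathbb Z^2$ such that
$$\psi=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i\varphi_{q_0}(\theta)}\bigotimes_{j=1}^n\big(|0\rangle+e^{i\varphi_{q_j}(\theta)}|1\rangle\big)\,d\theta$$
is nonzero and, for every $s\ge n$ and every nonzero $\chi$ of size at most $s$,
$$\frac{|\langle\chi|\psi\rangle|^2}{\|\chi\|^2\,\|\psi\|^2}\le C\,\frac{sn}{2^n}.$$

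*Proof.* Put $N=2^n$. Fix an open disc with closure in $K$. There are constants $\alpha,\beta>0$, depending only on $g$, such that $|A_1|\ge\alpha$ and $\sum_c|A_c|\le\beta$ on this disc. By enlarging $C$ we may assume that $n$ is large and $s\le N$, since the inequality is trivial otherwise.

Let $Z=\{1\}\times\{0,1\}^n$, and let $U$ consist of the tuples $(p_0,\dots,p_n)$ for which every $P_z$ lies in the disc. This set is open. It is nonempty, as we may take $p_0$ in the disc and the other $p_j$ zero. Choose $P\in U$ by Lemma 14.

Let the $t_z$ be independent and uniform on $[0,R]$, and put $X=(\Psi_z(t_z))_z$. The entries of $X$ are independent and bounded by $\beta$. By (3), for large $R$ we have $\|\mathbb EX\|\le1$ and $\mathbb E|X_z|^2\ge\alpha^2/2$. Chebyshev's inequality gives
$$\Pr\big[\|X\|^2<\alpha^2N/4\big]\le\frac{16\beta^4}{\alpha^4N}<\frac12 .$$
For a unit vector $\chi$, Hoeffding's inequality applied to the real and imaginary parts gives
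$$\Pr\big[|\langle\chi|X-\mathbb EX\rangle|>\tau\big]\le4e^{-\tau^2/(4\beta^2)} .$$
Use this with $\tau_s=2\beta\sqrt{(C_0+1)sn}$ for each point of the net in Lemma 6(c) and each $s$ from $n$ to $N$. The total failure probability is at most $\sum_{s\ge n}4e^{-sn}<1/2$.

So some outcome $X$ avoids all these events. For that outcome, every unit vector $\chi$ proportional to a state of size at most $s$ satisfies
$$\frac{|\langle\chi|X\rangle|}{\|X\|}\le\frac{2(\tau_s+1)}{\alpha\sqrt N}+\frac1N=O\big(\sqrt{sn/N}\big).$$
By Proposition 15 there is an integer tuple $Q$ for which $\psi=(F(Q_z))_z$ is nonzero and $\psi/\|\psi\|$ lies within $1/N$ of $X/\|X\|$. The claim follows. ∎

**Remark 21.** For these states the bound is sharp, up to constants depending on $g$, when $2^{n/2}\le s\le2^n/n$. Normalise $\psi$, so that its entries are $O(2^{-n/2})$. Choose a $k$-dimensional subcube carrying squared norm at least $2^{k-n}$. On it, $\sum_x|\psi_x|=\Omega(2^{k-n/2})$. Let $\chi_x$ be the fourth root of unity closest in argument to $\psi_x$ on the subcube, and $0$ elsewhere. The fidelity is $\Omega(2^{k-n})$. Every Boolean function of $k$ bits has a circuit with $O(2^k/k)$ gates [11], so $\chi$ has size $O(2^k/k+n)$. Take $2^k$ to be a small constant multiple of $sn$.

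### 4.4 Examples

**Example 22.** Take the phases $g_j=2^{j-1}\cos\theta$. Reading bit strings as binary numbers, we get
$$\Gamma(g_1,\dots,g_n)=\sum_{k=0}^{2^n-1}J_0(k)\,|k\rangle,$$
where $J_0$ is the Bessel function. Siegel [12] proved that the values of $J_0$ at nonzero algebraic numbers with distinct squares are algebraically independent. By Lemma 6(a), this integral needs $2^n-1$ transcendental labels. The integrand has $n$ nodes, and its derivative has $O(n)$ nodes by [1].

**Example 23.** For $g=\theta^2/2$ there is one critical point, with value $h_1(a,b)=-b^2/2a$. If $a$ is the same in all entries, this value is a quadratic polynomial in $x$. The leading term in Lemma 12 is then a product of $O(n^2)$ one- and two-qubit phases. This is why Lemma 14 varies both coefficients: a nonlinear function that is homogeneous of degree one in $(a,b)$ cannot be a polynomial.

## 5 Example Application: Quantum Machine Learning

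Diagrams that come from circuits contain each phase together with its negative. The dichotomy survives this restriction. Consider a circuit that encodes one uniformly distributed feature $\theta$ by parallel rotations, and its averaged state:
$$V(\theta)=\bigotimes_{j=1}^nR_Z(g_j(\theta))H,\qquad\bar\rho=\frac1{2\pi}\int_{-\pi}^{\pi}V(\theta)|0\rangle\langle0|V(\theta)^\dagger\,d\theta .$$
The mean expectation value of an observable $O$ is $\operatorname{tr}(O\bar\rho)$. Any gadget that returns this mean for every observable plugged into it must therefore represent $\bar\rho$.

**Theorem 24.** Let $G$ be as in Theorem 18. The maximum size of $\bar\rho$ over $g_1,\dots,g_n\in G$ is $\Theta(n^2/\log n)$ if every member of $G$ is affine, and $\Theta(3^n)$ otherwise.

*Proof.* After bending wires, $\bar\rho=2^{-n}\Gamma(g_1,\dots,g_n,-g_1,\dots,-g_n)$. Also $2^n\bar\rho\,|0\cdots0\rangle=\Gamma(g_1,\dots,g_n)$. So the affine case follows from Theorem 18.

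The entry $\langle x|\bar\rho|y\rangle$ depends only on $z=x-y\in\{-1,0,1\}^n$. The indicators of the $3^n$ events $x-y=z$ can be computed with $O(3^n)$ gates, by extending prefixes of $z$ one position at a time. The construction of Lemma 4 then gives size $O(3^n)$.

If $g\in G$ is not affine, take $g_j=\varphi_{q_j}$, so that the entries are $2^{-n}F(Q_z)$. The vectors $z$ whose first nonzero entry is $1$ form a reduced set with $(3^n-1)/2$ elements. Choose one matrix position for each. Corollary 16 and Lemma 6(a) give an integer tuple $Q$ with $\operatorname{size}(\bar\rho)\ge(3^n-1)/2$. ∎

**Remark 25.** The lower bounds concern diagrams with open wires, and rules that are valid in every surrounding diagram, as those of [1] are. An individual mean or variance is a number, so it has size at most $1$. We make no claim about the time needed to compute it.

## 6 Conclusion and further work

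Among groups of periodic $C^2$ phases containing $\theta$, the affine ones are exactly those with integration rules of polynomial size. Their optimal worst-case size is $\Theta(n^2/\log n)$. For every other such group, no rule improves on a table of entries by more than a constant factor in the worst case. In particular, the linear-size differentiation rule of [1] has no counterpart for definite or indefinite integration of arbitrary diagrams.

The following questions are not settled here.

1. **Non-integer slopes:** Phases such as $\sqrt2\,\theta$ are affine but not periodic, so Theorem 18 does not classify them.
2. **Lower regularity:** Does Corollary 16 hold for every non-affine $C^1$ function?
3. **Effective coefficients:** For which $g$ does Theorem 17(a) hold with coefficients of polynomial bit length, as it does for $\cos\theta$?

## A Proofs of the size lemmas

*Proof of Lemma 3.* A box with label $1$ copies a basis state any number of times, or discards it. A box with label $-1$ between two Hadamards is NOT. Let $\mu$ be the box with label $1$, two inputs and one output. Since $T|0\rangle=|0\rangle$ and $T|1\rangle=|0\rangle+|1\rangle$, we have $T^{-1}\mu(T\otimes T)|x,y\rangle=|xy\rangle$, which is AND. So every gate is a diagram of constant size. ∎

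*Proof of Lemma 4.* The $2^n$ indicators of the events $x=y$, for $y\in\{0,1\}^n$, can be computed from $x$ with $O(2^n)$ gates by extending prefixes of $y$. Translate this circuit by Lemma 3, and plug the box $\langle0|+\psi_y\langle1|$ into output $y$. The result sends $|x\rangle$ to $\psi_x$. Bending the inputs gives $\psi$. ∎

*Proof of Lemma 5.* Fuse boxes joined by plain wires and delete plain self-loops on boxes. Pad the diagram to exactly $s$ nodes with legless boxes labelled $0$, which have value $1$. These steps preserve the interpretation.

Call the $n$ outputs and the legs of Hadamards and triangles *ports*. There are at most $2s+n$ ports and boxes in total, and every wire now has an end at a port. Apart from its labels, the diagram is determined by the type of each node and, for each port, the port or box at the other end of its wire. This leaves at most $4^s(2s+n)^{2s+n}$ possibilities. For each of them, the interpretation has degree at most one in each of the at most $s$ labels. ∎

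*Proof of Lemma 6.* Let $\Phi$ range over the maps of Lemma 5, and put $N=2^n$.

(a) More than $s$ polynomials in $s$ variables are algebraically dependent. Take one relation for each $\Phi$ and multiply them. For the second claim, the entries of a diagram lie in the field generated by $\sqrt2$ and its labels. The transcendence degree of that field is at most the number of transcendental labels.

(b) The set $\Phi^{-1}(\{0,1\}^N)\subseteq\mathbb R^{2s}$ is defined by the real and imaginary parts of the equations $\Phi_x(\Phi_x-1)=0$, which have degree at most $2s$. By Milnor's bound [13], the common zero set of any number of polynomials of degree at most $d$ in $\mathbb R^m$ has at most $d(2d-1)^{m-1}$ connected components. The map $\Phi$ is constant on each component, so it takes at most $(4s)^{2s}$ Boolean values. Multiply by the number of maps.

(c) We use Warren's bound [14] in the form given in [15]: if $M\ge m$, then $M$ real polynomials of degree at most $d$ in $m$ variables realise at most $(8edM/m)^m$ sign patterns in $\{-,0,+\}^M$. Apply it to
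$$\operatorname{Re}\big(\gamma\Phi_x(a)\big)-j/N^2\quad\text{and}\quad\operatorname{Im}\big(\gamma\Phi_x(a)\big)-j/N^2,$$
for all $x$ and all integers $|j|\le N^2$. The variables are the real and imaginary parts of $(\gamma,a)\in\mathbb C^{s+1}$. Thus $m=2s+2$, $d=s+1$ and $M=2N(2N^2+1)$, and there are $2^{O(sn)}$ patterns.

Two unit vectors $\gamma\Phi(a)$ with the same pattern differ by at most $N^{-2}$ in each real coordinate, hence by at most $\sqrt{2N}/N^2\le1/N$ in norm. Keep one unit vector for each map and each pattern realised by a unit vector. Since $n\le s\le N$, there are $2^{O(sn)}$ maps, and the claim follows. ∎

## B Stationary phase

The estimate is classical. We include a proof because $g$ is only $C^2$ and the argument of $F$ is perturbed.

*Proof of Lemma 12.* Write $\varphi=\varphi_p$, with critical points $\theta_1,\dots,\theta_r$. Choose disjoint intervals $[\theta_c-\varepsilon,\theta_c+\varepsilon]$ inside $(-\pi,\pi)$ on which $|\varphi''|\ge\kappa>0$. On any closed interval $I$ without a critical point, integration by parts gives
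$$\Big|\int_Ie^{i\lambda\varphi}\Big|\le\frac1\lambda\Big(2\max_I\frac1{|\varphi'|}+\int_I\Big|\Big(\frac1{\varphi'}\Big)'\Big|\Big). \tag{4}$$
Fix $R\ge1$, take $\lambda$ large, and split $[-\pi,\pi]$ into three kinds of region.

- Outside the chosen intervals, $|\varphi'|$ is bounded below, so (4) is $O(1/\lambda)$ uniformly over subintervals.
- Where $R/\sqrt\lambda\le|\theta-\theta_c|\le\varepsilon$, we have $|\varphi'|\ge\kappa R/\sqrt\lambda$, and $1/\varphi'$ is monotone on each side of $\theta_c$. So (4) is at most $3/(\kappa R\sqrt\lambda)$ on any subinterval.
- Where $|\theta-\theta_c|\le R/\sqrt\lambda$, substitute $\theta=\theta_c+t/\sqrt\lambda$. By Taylor's theorem the integral is
$$\lambda^{-1/2}e^{i\lambda h_c(p)}\Big(\int_{-R}^Re^{i\varphi''(\theta_c)t^2/2}\,dt+o(1)\Big).$$

Let $\lambda\to\infty$ and then $R\to\infty$. The Fresnel integral tends to $e^{\pm i\pi/4}\sqrt{2\pi/|\varphi''(\theta_c)|}$, which proves the lemma for $\delta=0$.

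The same splitting with $R=1$, using the trivial bound in the third region, shows that
$$\sup_{t\in[-\pi,\pi]}\Big|\int_{-\pi}^te^{i\lambda\varphi}\Big|=O(\lambda^{-1/2}).$$
The function $w=e^{i\varphi_\delta}-1$ and its derivative are $O(|\delta|)$ uniformly on $[-\pi,\pi]$. A further integration by parts gives
$$F(\lambda p+\delta)-F(\lambda p)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i\lambda\varphi}\,w=O\big(|\delta|\,\lambda^{-1/2}\big),$$
and the general case follows. ∎
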